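\documentclass[twoside, onecolumn, 10pt]{article}
\usepackage{latexsym,amssymb,mathrsfs,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\E}{{\cal E}}
\newcommand{\ii}{{\rm i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lge}{\succcurlyeq}
\newcommand{\lle}{\preccurlyeq}
\newcommand{\pf}{\noindent{\bf Proof.} \ }
\newcommand{\epf}{\qquad $\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE Solvability of simultaneous matrix inequalities $BXB^{*}\lge A$ and $CXC^{*}\lle D$:
five bounds are as hard as semidefinite programming}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
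\end{center}

\noindent{\bf Abstract.} \ {\small
A pair of inequalities $BXB^{*}\lge A$, $CXC^{*}\lle D$ can be tested for a common Hermitian solution by
ranks and inertias of block matrices. We ask what happens with $p$ inequalities of the first kind and $q$ of the
second, and find a threshold at $1/p+1/q=1$. When $1/p+1/q\geqslant1$, there are polynomial-time inertia tests for
strict solvability, and for solvability if the coefficients are identity matrices. When $1/p+1/q<1$, the problem
contains all of semidefinite programming: deciding whether some $X$ satisfies $A_1,A_2\lle X\lle D_1,D_2,D_3$ is
polynomial-time equivalent to exact semidefinite feasibility. Without any complexity assumption, every rank and
inertia criterion for these five inequalities has exponential size or degree. If coefficient matrices are allowed,
every spectrahedron is the solution set of five inequalities. The same construction determines the exact complexity
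of comparing norms in the full $C^{*}$-algebra of a free group.

\medskip
\noindent{\em Key Words}: LMI; L\"owner partial ordering; rank; inertia; Riesz interpolation; semidefinite
feasibility; spectrahedron; free product

\medskip
\noindent{\em Mathematics Subject Classifications:} 15A39; 15A45; 15B57; 14P10; 68Q17; 90C22}

\section{Introduction}

We use the following notation.
\begin{enumerate}
\item[] $\CC^{m\times n}$ and $\CC_{\rm H}^{n}$ are the spaces of complex $m\times n$ matrices and of Hermitian
matrices of order $n$.
\item[] $A^{*}$, $r(A)$ and ${\mathscr R}(A)$ are the adjoint, the rank and the range of $A$.
\item[] $i_{+}(A)$ and $i_{-}(A)$ count the positive and the negative eigenvalues of a Hermitian $A$.
\item[] $\lge$ and $\succ$ are the L\"owner ordering and its strict form.
\item[] $\|\cdot\|$ is the Euclidean norm of a vector, and $\|\cdot\|_F$ is the Frobenius norm of a matrix.
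\end{enumerate}

A {\em system of type} $(p,q)$ is a system of linear matrix inequalities (LMIs)
\begin{equation}
B_iXB_i^{*}\lge A_i\quad(i=1,\ldots,p),\qquad C_jXC_j^{*}\lle D_j\quad(j=1,\ldots,q)
\label{sys}
\end{equation}
in one unknown $X\in\CC_{\rm H}^{n}$, where the $A_i$ and $D_j$ are Hermitian. It is {\em strictly solvable} if all
the inequalities can be satisfied strictly. When every $B_i$ and $C_j$ equals $I_n$, we obtain the Riesz
interpolation problem of order $n$,
\begin{equation}
A_1,\ldots,A_p\ \lle\ X\ \lle\ D_1,\ldots,D_q.
\label{int}
\end{equation}

Tian \cite[Theorem 3.3]{T13} gave solvability criteria for the types $(2,0)$ and $(1,1)$ in terms of ranks and
inertias of block matrices. He also conjectured that a system of type $(p,0)$ is solvable as soon as each of its
inequalities is \cite[Conjecture 3.5]{T13}. This is true, since a large multiple of $I_n$ dominates any $p$
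individual solutions. That argument is lost when both directions occur, which raises two questions.

\begin{problem}\label{P1}{\rm
For which types can the solvability of (\ref{int}), or the strict solvability of (\ref{sys}), be read from ranks and
inertias of block matrices of moderate size?}
\end{problem}

\begin{problem}\label{P2}{\rm
For which types are these problems as hard as a general LMI?}
\end{problem}

The benchmark in Problem \ref{P2} is the exact {\em semidefinite feasibility problem}, SDF: given rational symmetric
matrices $M_0,\ldots,M_k$, decide whether
\begin{equation}
M_0+x_1M_1+\cdots+x_kM_k\lge0
\label{lmi}
\end{equation}
has a real solution. The solution set of (\ref{lmi}) is called a spectrahedron. No polynomial-time algorithm for SDF
is known. We call a problem {\em SDF-complete} if it and SDF reduce to each other by polynomial-time many-one
reductions. In algorithmic statements all data have rational real and imaginary parts.

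We call the coefficients of (\ref{sys}) {\em regular} if the inequalities $B_iXB_i^{*}\lge0$ and $C_jXC_j^{*}\lle0$
can hold together only when all their left-hand sides vanish. Identity coefficients are regular when
$p,q\geqslant1$. Our answer to both problems is the following.

\begin{theorem}\label{main}
Fix $p,q\geqslant1$.
\begin{enumerate}
\item[{\rm(a)}] Let $1/p+1/q\geqslant1$. Strict solvability of {\rm(\ref{sys})} is characterized by ranks and
inertias of explicit block matrices with at most one real parameter, and is decidable in polynomial time. The same
is true of solvability when the coefficients are regular, and in particular for {\rm(\ref{int})}.
\end{enumerate}
In the remaining parts let $1/p+1/q<1$, that is, $p,q\geqslant2$ and $p+q\geqslant5$.
\begin{enumerate}
\item[{\rm(b)}] Solvability and strict solvability of {\rm(\ref{int})} are SDF-complete, even for symmetric integer
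data. They are also SDF-complete for {\rm(\ref{sys})}.
\item[{\rm(c)}] For $n\geqslant132$, every Boolean combination of polynomial sign conditions on the data that
characterizes solvability, or strict solvability, of {\rm(\ref{int})} contains a polynomial of degree at least
$2^{\lfloor(n-2)/130\rfloor}$.
\item[{\rm(d)}] Every spectrahedron is linearly isomorphic to the solution set of a system of type $(p,q)$.
\end{enumerate}
\end{theorem}

The main results are (b) and (c). Part (a) shows that the threshold in them is the right one. The closest earlier work
known to us is as follows.
\begin{enumerate}
\item[{\rm(i)}] Joint measurability of two yes--no quantum measurements is a problem (\ref{int}) of type $(2,2)$.
Wolf, P\'erez-Garc\'{\i}a and Fern\'andez \cite{WPF} reduced it to an eigenvalue problem depending on one angle.
Part (a) carries this kind of argument over to arbitrary coefficients.
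\item[{\rm(ii)}] Kavruk \cite{Ka} separated the types $(2,2)$ and $(2,3)$ in infinite dimensions. Strict
$(2,2)$-interpolation always descends from $B(H)$ to a unital $C^{*}$-subalgebra, while descent of
$(2,3)$-interpolation at all matrix levels characterizes the weak expectation property. Matrix algebras all have
that property, so the theorem does not distinguish the two types for matrices. The link between type $(2,3)$ and the
group $\ZZ_2*\ZZ_3$, on which Section 4 rests, is taken from that paper.
\item[{\rm(iii)}] Ramana \cite{Ra} developed the exact duality theory of SDF, and Tarasov and Vyalyi \cite{TV}
reduced the comparison of arithmetic circuits to it. Ahmadi and Zhang \cite{AZ} reduced SDF to a problem on cubic
polynomials. The equivalence of strict and non-strict feasibility for general LMIs appears in \cite{Me}.
\item[{\rm(iv)}] Nie, Ranestad and Sturmfels \cite{NRS} studied the algebraic degree of semidefinite programs with
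generic coefficients. In (\ref{int}) the coefficients are fixed, and only the constant terms vary.
\item[{\rm(v)}] Fritz, Netzer and Thom \cite{FNT} proved that exact comparisons of norms in the full $C^{*}$-algebra
of a free group are decidable. Corollary \ref{norm} shows that comparison with an integer is SDF-complete.
\end{enumerate}

We now list the known results that are needed. A {\em dual tuple} of (\ref{sys}) consists of matrices $Y_i\lge0$ and
$Z_j\lge0$ such that $\sum_iB_i^{*}Y_iB_i=\sum_jC_j^{*}Z_jC_j$. Its {\em value} is
$\sum_j\tr(D_jZ_j)-\sum_i\tr(A_iY_i)$.

\begin{lemma}\label{dual}
The system {\rm(\ref{sys})} is strictly solvable if and only if every nonzero dual tuple has positive value. If the
coefficients are regular, it is solvable if and only if every dual tuple has nonnegative value.
\end{lemma}

\pf Let $\cal V$ be the subspace of all tuples $(B_iXB_i^{*};-C_jXC_j^{*})$, let $\cal P$ be the product of the
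positive semi-definite cones, and put $v=(-A_i;D_j)$. The dual tuples form ${\cal V}^{\perp}\cap{\cal P}$. Strict
solvability means that $v+{\cal V}$ meets the interior of $\cal P$, so the first claim is the separation theorem.
Regularity means ${\cal V}\cap{\cal P}=\{0\}$. In that case the cone ${\cal V}+{\cal P}$ is closed, and hence is the
dual cone of ${\cal V}^{\perp}\cap{\cal P}$. \epf

\begin{lemma}[\cite{T10}]\label{border}
Let $Q\in\CC_{\rm H}^{m}$, $G\in\CC^{k\times m}$ and $M=\begin{bmatrix}Q&G^{*}\\G&0\end{bmatrix}$. Then
$i_{\pm}(M)=r(G)+i_{\pm}(Q|_{\ker G})$. Hence the form $Q$ is positive definite on $\ker G$ exactly when
$i_{+}(M)=m$, and positive semi-definite there exactly when $i_{-}(M)=r(G)$.
\end{lemma}

\begin{lemma}[\cite{Ra}]\label{ramana}
From an instance of SDF one can compute in polynomial time a second instance that is feasible if and only if the
first is infeasible.
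\end{lemma}

\begin{lemma}\label{bounds}
There is an absolute integer constant $c$ with the following properties. Let a nonempty set
${\cal T}\subseteq\RR^{k}$ be defined by equations and non-strict inequalities of degree at most $2$, and let $F$ be
a polynomial of degree at most $2$. Assume that all coefficients are rational and that
$\sigma\geqslant\max\{k,2\}$ bounds their total bit size.
\begin{enumerate}
\item[{\rm(a)}] {\rm\cite{BR}} The set $\cal T$ contains a point of norm at most $2^{2^{\sigma^{c}}}$.
\item[{\rm(b)}] {\rm\cite{JPT}} If $\cal T$ is compact and $\min_{\cal T}F>0$, then
$\min_{\cal T}F>2^{-2^{\sigma^{c}}}$.
\end{enumerate}
\end{lemma}

We also use the elementary fact that matrices $S,T$ of equal size with $SS^{*}=TT^{*}$ satisfy $T=SW$ for some
unitary $W$.

Sections 2 and 3 prove parts (a) and (d) of Theorem \ref{main}. Section 4 converts a class of inequalities between
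lengths of vectors into interpolation problems of type $(2,3)$. Sections 5 and 6 use this conversion to prove (c)
and (b). Replacing $X$ by $-X$ exchanges $p$ and $q$, and repeating an inequality increases either of them. It is
therefore enough to treat the types $(p,1)$, $(2,2)$ and $(2,3)$.

\section{Inertia criteria for systems of types $(p,1)$ and $(2,2)$}

To a system of type $(p,1)$ we attach the $p$ pairs
\begin{equation}
Q=\diag(-A_i,\,D_1),\qquad G=[\,B_i^{*},\,-C_1^{*}\,],\qquad i=1,\ldots,p.
\label{pairs1}
\end{equation}
To a system of type $(2,2)$ we attach the pairs with $Q=\diag(-A_1,-A_2,D_1,D_2)$ and
\begin{equation}
G=\begin{bmatrix}(1-t^2)B_1^{*}&2tB_2^{*}&-(1+t^2)C_1^{*}&0\\
-2tB_1^{*}&(1-t^2)B_2^{*}&0&-(1+t^2)C_2^{*}\end{bmatrix},\qquad 0\leqslant t\leqslant1.
\label{pairs2}
\end{equation}

\begin{theorem}\label{easy}
Let {\rm(\ref{sys})} have type $(p,1)$ or $(2,2)$, and form $M$ as in Lemma {\rm\ref{border}} for each attached
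pair $(Q,G)$.
\begin{enumerate}
\item[{\rm(a)}] The system is strictly solvable if and only if $i_{+}(M)$ equals the order of $Q$ for every pair.
\item[{\rm(b)}] If the coefficients are regular, the system is solvable if and only if $i_{-}(M)=r(G)$ for every
pair.
\item[{\rm(c)}] Both inertia conditions can be tested in polynomial time.
\end{enumerate}
\end{theorem}

\pf A vector $v\in\ker G$ gives a dual tuple of value $v^{*}Qv$: replace each block $u$ of $v$ by $uu^{*}$, and set
any remaining members of the tuple equal to zero. For (\ref{pairs2}) this holds because $(1-t^2)/(1+t^2)$ and
$2t/(1+t^2)$ are the cosine and sine of an angle, which runs through $[0,\pi/2]$. By Lemmas \ref{dual} and
\ref{border}, parts (a) and (b) follow once we know that every dual tuple is a sum of such tuples.

Factor $Y_i=y_iy_i^{*}$ and $Z_j=z_jz_j^{*}$, adding zero columns to the factors where needed. For type $(p,1)$, let
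$z_1$ have as many columns as $y_1,\ldots,y_p$ together. After multiplying $z_1$ on the right by a unitary matrix, we
have $C_1^{*}z_1=[\,B_1^{*}y_1,\ldots,B_p^{*}y_p\,]$. Each column of this identity gives a vector in the kernel of
one of the matrices $G$ in (\ref{pairs1}), and the resulting tuples add up to the given one.

For type $(2,2)$, let all four factors have the same number of columns. Then
$[\,C_1^{*}z_1,\,C_2^{*}z_2\,]=[\,B_1^{*}y_1,\,B_2^{*}y_2\,]W$ with $W$ unitary. The cosine--sine decomposition gives
$$
W=\begin{bmatrix}W_1&0\\0&W_2\end{bmatrix}
\begin{bmatrix}\cos\Theta&-\sin\Theta\\ \sin\Theta&\cos\Theta\end{bmatrix}
\begin{bmatrix}W_3&0\\0&W_4\end{bmatrix}^{*},
$$
where the $W_k$ are unitary and $\Theta$ is diagonal with entries in $[0,\pi/2]$. The $h$th columns of
$y_1W_1$, $y_2W_2$, $z_1W_3$, $z_2W_4$ form a vector in the kernel of one of the matrices (\ref{pairs2}). Again the
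resulting tuples add up to the given one.

For (c), Descartes' rule shows that the inertia of a Hermitian matrix is determined by the signs of the coefficients
of its characteristic polynomial, and $r(G)=i_{+}(G^{*}G)$. These coefficients are rational polynomials in $t$,
computable in polynomial time by interpolation. The sign vectors that they take on $[0,1]$ can be listed in polynomial
time by real root isolation \cite[Chapter 10]{BPR}. \epf

If the coefficients are not regular, the same proof shows that the condition in (b) describes the closure of the set
of solvable right-hand sides. We make no claim about exact solvability in that case.

\section{Solution sets of systems of type $(2,3)$}

\begin{theorem}\label{univ}
Let $M_0,\ldots,M_k\in\CC_{\rm H}^{m}$. There is a system of type $(2,3)$ with $n=2k(m+1)$ whose solution set is the
image of the solution set of {\rm(\ref{lmi})} under an injective linear map.
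\end{theorem}

\pf Put $s=k(m+1)$ and $T=\diag(1,2,\ldots,s)$. Take $A_1=A_2=D_1=D_2=0$ and
$$
B_1=[\,I_s,\,0\,],\quad B_2=[\,0,\,I_s\,],\quad C_1=[\,I_s,\,I_s\,],\quad C_2=[\,I_s,\,-T\,],\quad
X=\begin{bmatrix}X_1&X_2\\X_2^{*}&X_3\end{bmatrix}.
$$
Then
$$
\tr(TC_1XC_1^{*})+\tr(C_2XC_2^{*})=\tr[(I_s+T)X_1]+\tr[(T+T^2)X_3].
$$
The first four inequalities make the left side nonpositive and the right side nonnegative. They therefore hold if
and only if $X_1=X_3=0$, $X_2^{*}=-X_2$ and $X_2T=TX_2$. The last two conditions say that
$X_2=\ii\diag(\kappa_1,\ldots,\kappa_s)$ with real $\kappa_h$. If $C_3=[\,U,\,-\ii V\,]$, where $U$ and $V$ have columns
$u_h$ and $v_h$, the fifth inequality becomes
\begin{equation}
D_3+\sum_h\kappa_h(u_hv_h^{*}+v_hu_h^{*})\lge0.
\label{fifth}
\end{equation}

Write $M_i=\sum_{j=1}^{m}\lambda_{ij}b_{ij}b_{ij}^{*}$ with $b_{i1},\ldots,b_{im}$ orthonormal, and let
$\epsilon_1,\ldots,\epsilon_k$ be the standard basis of $\CC^{k}$. Name the $s$ variables $x_i$ and $x_{ij}$
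$(1\leqslant i\leqslant k,\ 1\leqslant j\leqslant m)$. Choose $D_3=\diag(M_0,0)$ and
$$
u=\begin{bmatrix}b_{ij}\\0\end{bmatrix},\ v=\begin{bmatrix}\frac12\lambda_{ij}b_{ij}\\ \epsilon_i\end{bmatrix}
\ \mbox{ for }x_{ij},\qquad
u=\begin{bmatrix}-\sum_jb_{ij}\\0\end{bmatrix},\ v=\begin{bmatrix}0\\ \epsilon_i\end{bmatrix}\ \mbox{ for }x_i.
$$
Then (\ref{fifth}) reads
$$
\begin{bmatrix}M_0+\sum_{i,j}x_{ij}\lambda_{ij}b_{ij}b_{ij}^{*}&R\\R^{*}&0\end{bmatrix}\lge0,\qquad
R\epsilon_i=\sum_j(x_{ij}-x_i)b_{ij}.
$$
This forces $R=0$, so it holds exactly when $x_{ij}=x_i$ for all $i,j$ and (\ref{lmi}) holds. \epf

No such construction exists for (\ref{int}), whatever $p$ and $q$ are. Indeed, let $X_0$ lie in the relative interior
of the solution set, and let $\cal W$ be the intersection of the ranges of all $X_0-A_i$ and $D_j-X_0$. Both
$X_0\pm\varepsilon H$ are solutions for small $\varepsilon>0$ if and only if ${\mathscr R}(H)\subseteq{\cal W}$. The
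solution set thus has dimension $(\dim{\cal W})^2$, and cannot even be a disc or a triangle. For (\ref{int}) we shall
encode a general LMI in the dual tuples instead.

\section{Encoding inequalities between lengths of vectors by $A_1,A_2\lle X\lle D_1,D_2,D_3$}

Let $H$ be a real symmetric matrix of order $N$. For $k=1,\ldots,K$, let $e_k,f_k\in\QQ^{N}$ and let
$\ell(k)\in\{1,\ldots,g\}$ be a label. These data define the {\em energy}
\begin{equation}
\E(\xi,U)=\tr(\xi H\xi^{*})+\sum_{k=1}^{K}\|U_{\ell(k)}\xi e_k-\xi f_k\|^2.
\label{energy}
\end{equation}
Here $\xi\in\CC^{d\times N}$ is viewed as a list of $N$ vectors, $U_1,\ldots,U_g$ are unitary of order $d$, and $d$ is
arbitrary. We call $\E$ {\em nonnegative} if all its values are nonnegative, and {\em positive} if $\E(\xi,U)>0$
whenever $\xi\neq0$. If the labels are distinct, then
\begin{equation}
\min_U\E(\xi,U)=\tr(\xi H\xi^{*})+\sum_{k=1}^{K}(\,\|\xi e_k\|-\|\xi f_k\|\,)^2.
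\label{springs}
\end{equation}

\begin{theorem}\label{encode}
For every energy $\E$ there are real symmetric matrices $A_1,A_2,D_1,D_2,D_3$ of order at most $2N+16gK$ with the
following properties.
\begin{enumerate}
\item[{\rm(a)}] The problem $A_1,A_2\lle X\lle D_1,D_2,D_3$ is solvable if and only if $\E$ is nonnegative, and
strictly solvable if and only if $\E$ is positive.
\item[{\rm(b)}] The five matrices depend affinely on $H$. If $H$ is rational, they are rational and can be computed
in polynomial time.
\end{enumerate}
\end{theorem}

\pf {\em Step 1: two generators.} Let $\Gamma=\langle a,b\mid a^2=b^3=1\rangle$. Its commutator subgroup has index
$6$ and is free on $x=abab^{-1}$ and $y=ab^{-1}ab$ \cite[I.1.3]{Se}. Let $\Gamma_0$ be the kernel of the map
$\langle x,y\rangle\to\ZZ_g$ with $x\mapsto1$ and $y\mapsto0$. It has the free Schreier basis consisting of $x^{g}$ and
\begin{equation}
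w_\ell=x^{\ell-1}yx^{1-\ell},\qquad \ell=1,\ldots,g.
\label{words}
\end{equation}
Each $w_\ell$ is a product of fewer than $8g$ letters $a,b,b^{-1}$.

Given $U_1,\ldots,U_g$, the assignment $w_\ell\mapsto U_\ell$, $x^{g}\mapsto I_d$ is a unitary representation of
$\Gamma_0$. The induced representation of $\Gamma$ is finite-dimensional and unitary, and its restriction to
$\Gamma_0$ contains the original one. Hence, in testing whether $\E$ is nonnegative or positive, we may assume that
$U_\ell=\pi(w_\ell)$ for a finite-dimensional unitary representation $\pi$ of $\Gamma$.

{\em Step 2: single letters.} This step is a form of the linearization trick used in operator algebras; see
\cite{HT}. For a word $w=s_m\cdots s_1$ and vectors $v_0,v_m$, we have
\begin{equation}
\|\pi(w)v_0-v_m\|^2=\min_{v_1,\ldots,v_{m-1}}\ m\sum_{h=1}^{m}\|\pi(s_h)v_{h-1}-v_h\|^2.
\label{series}
\end{equation}
Indeed, in the variables $v_h'=\pi(s_m\cdots s_{h+1})v_h$ the sum is $\sum_h\|v_{h-1}'-v_h'\|^2$, which is least for
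equally spaced points on a segment.

Replace each of the $K$ squares in (\ref{energy}) by the expression minimized in (\ref{series}), with intermediate
vectors of its own. Append these vectors to $\xi$ to get $\zeta\in\CC^{d\times N'}$, where $N'\leqslant N+8gK$. The
result has the form
$$
\E'(\zeta,\pi)=\tr(\zeta H'\zeta^{*})+\sum_\tau m_\tau\|\pi(s_\tau)\zeta e'_\tau-\zeta f'_\tau\|^2,
$$
with $H'=\diag(H,0)$, positive integers $m_\tau$, rational vectors $e'_\tau,f'_\tau$, and
$s_\tau\in\{a,b,b^{-1}\}$. By (\ref{series}), $\E'$ is nonnegative if and only if $\E$ is. The same holds for
positivity, because $\xi=0$ and $\E'=0$ force all intermediate vectors to vanish.

{\em Step 3: five matrices.} Put $\omega=(-1+\ii\sqrt3)/2$. A representation $\pi$ is the same as a pair of
resolutions of the identity into orthogonal projections, $P_1+P_2=R_1+R_2+R_3=I_d$, through
$\pi(a)=\sum_i(-1)^{i}P_i$ and $\pi(b)=\sum_j\omega^{j}R_j$. Write
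$$
T_\tau(\lambda)=m_\tau(\lambda e'_\tau-f'_\tau)(\lambda e'_\tau-f'_\tau)^{*},
$$
and define
$$
A_i'=-\sum_{s_\tau=a}T_\tau((-1)^{i}),\qquad
D_j'=H'+\sum_{s_\tau=b}T_\tau(\omega^{j})+\sum_{s_\tau=b^{-1}}T_\tau(\omega^{-j}).
$$
Splitting each square along the spectral projections of $\pi(s_\tau)$ gives
$$
\E'(\zeta,\pi)=\sum_{j=1}^{3}\tr(D_j'\,\zeta^{*}R_j\zeta)-\sum_{i=1}^{2}\tr(A_i'\,\zeta^{*}P_i\zeta).
$$
This is the value of the dual tuple $Y_i=\zeta^{*}P_i\zeta$, $Z_j=\zeta^{*}R_j\zeta$ of the problem
$A_1',A_2'\lle X\lle D_1',D_2',D_3'$. The tuple is zero only if $\zeta=0$.

Every dual tuple arises in this way. If $Y_1+Y_2=Z_1+Z_2+Z_3$, then
$$
\zeta=[\,Y_1^{1/2},\,Y_2^{1/2},\,0\,]^{*}\quad\mbox{satisfies}\quad W\zeta=[\,Z_1^{1/2},\,Z_2^{1/2},\,Z_3^{1/2}\,]^{*}
$$
for some unitary $W$. With $\Pi_1,\Pi_2,\Pi_3$ the projections onto the three blocks, take $P_1=\Pi_1$,
$P_2=\Pi_2+\Pi_3$ and $R_j=W^{*}\Pi_jW$. Lemma \ref{dual} now proves (a) for the primed matrices.

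{\em Step 4: real data.} The matrix $J=[\,I_{N'},\,\omega I_{N'}\,]$ defines a real-linear bijection
$\RR^{2N'}\to\CC^{N'}$. Put $A_i={\rm Re}(J^{*}A_i'J)$ and $D_j={\rm Re}(J^{*}D_j'J)$, with real parts taken
entrywise. Elements of $\QQ(\omega)$ have rational real parts, so (b) holds.

If $X$ solves the primed problem, then ${\rm Re}(J^{*}XJ)$ solves the new one. Conversely, a solution of the new
problem defines, through $J$, a real quadratic form $\chi$ on $\CC^{N'}$ with
$u^{*}A_i'u\leqslant\chi(u)\leqslant u^{*}D_j'u$. The form $[\chi(u)+\chi(\ii u)]/2$ obeys the same bounds. It is
invariant under $u\mapsto\ii u$, so it equals $u^{*}Xu$ for a Hermitian $X$. Both passages preserve strict
inequalities. \epf

\section{Lower bounds for rank and inertia criteria of type $(2,3)$}

We next construct an energy that performs repeated squaring. It plays the role of Khachiyan's example of an LMI with
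doubly exponential solutions; see \cite{Ra}. Let
$$
\phi(\delta)=\frac{\delta^2}{2-\delta},
$$
and let $\phi^{L}$ be the $L$th iterate of $\phi$. For $0<\delta<1$ we have
$0<\phi^{L}(\delta)\leqslant\delta^{2^{L}}$. For vectors $u_0,\ldots,u_L$, put
\begin{equation}
\Psi_\delta(u_0,\ldots,u_L)=-\delta\|u_0\|^2+\sum_{h=1}^{L}\sum_{\pm}(\,\|u_h\pm u_{h-1}\|-\|u_h\|\,)^2.
\label{chain}
\end{equation}

\begin{lemma}\label{square}
Let $0<\delta<1$.
\begin{enumerate}
\item[{\rm(a)}] $\Psi_\delta(u_0,\ldots,u_L)\geqslant-\phi^{L}(\delta)\|u_L\|^2$.
\item[{\rm(b)}] Given $u_L\neq0$ in a space of dimension greater than $L$, equality is attained with
$u_0,\ldots,u_L$ nonzero and mutually orthogonal.
\item[{\rm(c)}] If $u_L=0$, equality holds if and only if all the $u_h$ vanish.
\end{enumerate}
\end{lemma}

\pf For vectors $u,v$, put $\nu=\|v\|$ and $\rho_\pm=\|v\pm u\|$. The parallelogram law gives
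$\|u\|^2=\frac12\sum_\pm(\rho_\pm^2-\nu^2)$. Completing the square in each $\rho_\pm$, we get
$$
\sum_\pm(\rho_\pm-\nu)^2-\delta\|u\|^2+\phi(\delta)\nu^2
=\frac{2-\delta}{2}\sum_\pm\Big(\rho_\pm-\frac{2\nu}{2-\delta}\Big)^2.
$$
Write $\delta_h=\phi^{h}(\delta)$. Apply this identity to $(u_{h-1},u_h,\delta_{h-1})$ and sum over $h$. The result is
$$
\Psi_\delta+\delta_L\|u_L\|^2=\sum_{h=1}^{L}\frac{2-\delta_{h-1}}{2}\sum_\pm
\Big(\|u_h\pm u_{h-1}\|-\frac{2\|u_h\|}{2-\delta_{h-1}}\Big)^2,
$$
which proves (a). The right side vanishes for mutually orthogonal vectors with
$\|u_{h-1}\|^2=[\,4(2-\delta_{h-1})^{-2}-1\,]\|u_h\|^2$. The bracket is positive, so (b) follows. If the right side
vanishes and $u_h=0$, then $u_{h-1}=0$. This gives (c). \epf

\begin{theorem}\label{degree}
Let $n\geqslant132$ and $L=\lfloor(n-2)/130\rfloor$. There is a problem {\rm(\ref{int})} of type $(2,3)$ and order
$n$, with real data depending affinely on two parameters $\delta,\eta$, that has the following properties.
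\begin{enumerate}
\item[{\rm(a)}] For $0<\delta<1$, it is solvable exactly when $\eta\geqslant\phi^{L}(\delta)$, and strictly solvable
exactly when $\eta>\phi^{L}(\delta)$.
\item[{\rm(b)}] Every Boolean combination of polynomial sign conditions in $\delta,\eta$ that characterizes its
solvability, or its strict solvability, contains a polynomial of degree at least $2^{L}$.
\end{enumerate}
\end{theorem}

\pf Consider the energy
$$
\E=-\delta\|u_0\|^2+\eta\|u_L\|^2+\sum_{h=1}^{L}\sum_\pm\|U_{\pm,\,h\bmod2}(u_h\pm u_{h-1})-u_h\|^2,
$$
for which $N=L+1$, $K=2L$ and $g=4$. By the triangle inequality and Lemma \ref{square}(a),
$$
\E\ \geqslant\ \Psi_\delta+\eta\|u_L\|^2\ \geqslant\ (\eta-\phi^{L}(\delta))\|u_L\|^2.
$$
Take the vectors of Lemma \ref{square}(b), and fix a sign and a parity of $h$. The vectors $u_h\pm u_{h-1}$ with this
sign and parity are mutually orthogonal, as are the $u_h$. A single unitary matrix therefore maps each
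$u_h\pm u_{h-1}$ to a positive multiple of $u_h$. With these four unitary matrices, both inequalities are equalities.

Together with Lemma \ref{square}(c), this shows that $\E$ is nonnegative exactly when
$\eta\geqslant\phi^{L}(\delta)$, and positive exactly when $\eta>\phi^{L}(\delta)$. Theorem \ref{encode} gives
matrices of order at most $2(L+1)+128L\leqslant n$. We reach order $n$ by appending a block $-I$ to each $A_i$ and a
block $I$ to each $D_j$. This proves (a).

For (b), ignore the polynomials that vanish identically. At each point of the arc $\eta=\phi^{L}(\delta)$,
$0<\delta<1$, one of the others must vanish, since otherwise all signs would be constant near that point. So some
nonzero polynomial $F$ in the description vanishes at infinitely many points of the arc. Write $\phi^{L}=S/T$ in
lowest terms. Degrees of rational functions multiply under composition, so $\max\{\deg S,\deg T\}=2^{L}$. The polynomial
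$T(\delta)\eta-S(\delta)$ is irreducible, and by B\'ezout's theorem it divides $F$. Hence $\deg F\geqslant2^{L}$.
\epf

Substituting this affine family into a criterion for general data does not raise degrees. Theorem \ref{main}(c)
follows, and so does the negative half of the answer to Problem \ref{P1}.

\begin{corollary}\label{noformula}
Let $n\geqslant132$. Suppose that solvability, or strict solvability, of the problems {\rm(\ref{int})} of type $(2,3)$
and order $n$ is characterized by a condition on the ranks and inertias of finitely many matrices. Assume that each
has at most $m$ rows and columns, and that their entries are polynomials of degree at most $e$ in the real and
imaginary parts of the data.
\begin{enumerate}
\item[{\rm(a)}] However many matrices are used, $2me\geqslant2^{\lfloor(n-2)/130\rfloor}$.
\item[{\rm(b)}] Allow the polynomials to involve also $k$ real parameters, quantified in any manner. Then still
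$2me\geqslant2^{c_kn}$, where $c_k>0$ depends only on $k$.
\end{enumerate}
\end{corollary}

\pf As in the proof of Theorem \ref{easy}(c), all the ranks and inertias are determined by the signs of polynomials of
degree at most $2me$. This gives (a). For (b), substitute the family of Theorem \ref{degree} and eliminate the $k$
quantifiers. The resulting polynomials in $\delta,\eta$ have degree at most $(2me)^{c}$, with $c$ depending only on
$k$ \cite[Chapter 14]{BPR}. Now apply Theorem \ref{degree}(b). \epf

For comparison, Theorem \ref{easy} settles the problems (\ref{int}) of type $(2,2)$ with $m=6n$, $e=2$ and $k=1$.

\section{Equivalence of $A_1,A_2\lle X\lle D_1,D_2,D_3$ with a general LMI}

We first express infeasibility of an LMI by equalities between lengths.

\begin{lemma}\label{lengths}
From an instance of SDF one can compute in polynomial time vectors $e_k,f_k\in\QQ^{N}$, $k=1,\ldots,K$, such that the
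instance is infeasible if and only if the equations
\begin{equation}
\|\xi e_k\|=\|\xi f_k\|,\qquad k=1,\ldots,K,
\label{eqlen}
\end{equation}
have a nonzero solution $\xi\in\CC^{d\times N}$ for some $d$.
\end{lemma}

\pf By Lemma \ref{ramana}, compute an LMI (\ref{lmi}) that is feasible exactly when the given instance is not. Apply
Lemma \ref{bounds}(a) to the real equation $M_0+\sum_ix_iM_i=VV^{T}$. This gives a polynomially bounded $l$ such that
(\ref{lmi}), if feasible, has a solution with all $|x_i|\leqslant2^{2^{l}}$. Consider the homogeneous system
\begin{equation}
\begin{gathered}
z_lM_0+\sum_ix_iM_i\lge0,\qquad -s\leqslant x_i\leqslant s,\qquad 0\leqslant z_h\leqslant s\quad(0\leqslant h\leqslant l),\\
2z_0\geqslant s,\qquad\begin{bmatrix}s&z_{h-1}\\z_{h-1}&z_h\end{bmatrix}\lge0\quad(1\leqslant h\leqslant l).
\end{gathered}
\label{hom}
\end{equation}
A nonzero solution has $s>0$, hence all $z_h>0$, and then $x/z_l$ solves (\ref{lmi}). Conversely, a solution $x^{0}$ of
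(\ref{lmi}) within the above bound gives the solution $s=1$, $z_h=2^{-2^{h}}$, $x=z_lx^{0}$ of (\ref{hom}).

Write (\ref{hom}) as one block diagonal LMI. Its matrix is an injective linear function of $(s,z,x)$. The image of
this function is cut out, among real symmetric matrices $S$, by equations $\tr(TS)=0$, where $T$ runs through a list of
symmetric integer matrices computable in polynomial time. So (\ref{lmi}) is feasible if and only if some nonzero
$S\lge0$ satisfies these equations. The real positive semi-definite matrices are exactly those of the form
${\rm Re}(\theta^{*}\theta)$ with $\theta$ a complex matrix. Thus the condition is that some $\theta\neq0$ satisfies
$\tr(\theta T\theta^{*})=0$ for every $T$ in the list.

Each $T$ is an integer combination of the matrices $\epsilon_i\epsilon_i^{T}$ and
$(\epsilon_i+\epsilon_j)(\epsilon_i+\epsilon_j)^{T}$, where the $\epsilon_i$ are the standard basis vectors.
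Expansion in base $4$ writes the absolute value of each coefficient as a sum of polynomially many squares. The equation
$\tr(\theta T\theta^{*})=0$ therefore takes the form
\begin{equation}
\sum_{h=1}^{\mu}\|\theta\alpha_h\|^2=\sum_{h=1}^{\mu'}\|\theta\alpha_h'\|^2
\label{sums}
\end{equation}
with polynomially many integer vectors $\alpha_h,\alpha_h'$.

Introduce new vectors $v_1,\ldots,v_\mu$, write $\sigma_0=0$ and $\sigma_h=v_1+\cdots+v_h$, and impose
$$
\|v_h\|=\|\theta\alpha_h\|,\qquad\|\sigma_{h-1}+v_h\|=\|\sigma_{h-1}-v_h\|,\qquad h=1,\ldots,\mu.
$$
By the parallelogram law, $\|\sigma_\mu\|^2$ is then the left side of (\ref{sums}). Treat the right side in the same
way, and impose $\|\sigma_\mu\|=\|\sigma'_{\mu'}\|$. Do this for every $T$, and let $\xi$ consist of the columns of
$\theta$ and all the new vectors. The imposed equations have the form (\ref{eqlen}). They imply all the equations
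(\ref{sums}), and they force $\xi=0$ if $\theta=0$. Conversely, every solution $\theta$ of the equations (\ref{sums})
extends to a solution $\xi$: enlarge $d$ and take the new vectors mutually orthogonal, with the required lengths. \epf

\begin{theorem}\label{hard}
From an instance of SDF one can compute in polynomial time symmetric integer matrices $A_1,A_2,D_1,D_2,D_3$ with the
following properties.
\begin{enumerate}
\item[{\rm(a)}] If the instance is feasible, some $X$ satisfies $A_1,A_2\prec X\prec D_1,D_2,D_3$.
\item[{\rm(b)}] If the instance is infeasible, no $X$ satisfies $A_1,A_2\lle X\lle D_1,D_2,D_3$.
\end{enumerate}
Consequently, Theorem {\rm\ref{main}(b)} holds.
\end{theorem}

\pf With the vectors of Lemma \ref{lengths}, put
$$
F(\xi)=\sum_{k=1}^{K}(\,\|\xi e_k\|-\|\xi f_k\|\,)^2,\qquad\varepsilon=\inf\{\,F(\xi)\mid\|\xi\|_F=1\,\}.
$$
Both $F(\xi)$ and $\|\xi\|_F$ depend only on ${\rm Re}(\xi^{*}\xi)$. The infimum is therefore a minimum over real
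$N\times N$ matrices, and $\varepsilon>0$ exactly when the instance is feasible. Introduce variables
$\beta_k,\beta_k'\geqslant0$ with $\beta_k^2=\|\xi e_k\|^2$ and $(\beta_k')^2=\|\xi f_k\|^2$. Then $\varepsilon$ is the
minimum of $\sum_k(\beta_k-\beta_k')^2$ on a compact set of the kind in Lemma \ref{bounds}(b). So we can compute a
polynomially bounded $L$ such that either $\varepsilon=0$ or $\varepsilon>2^{-2^{L}}$.

Attach a chain (\ref{chain}) to each column $\xi_i$ of $\xi$, that is, form
$$
\widetilde F=F(\xi)+\sum_{i=1}^{N}\Psi_{1/2}(u_{i,0},\ldots,u_{i,L-1},\xi_i)
$$
with new vectors $u_{i,h}$. This function has the form of the right side of (\ref{springs}). It is thus
$\min_U\E$ for an energy $\E$ with distinct labels and rational data of polynomial size. Put $\gamma=\phi^{L}(1/2)$, so
that $0<\gamma\leqslant2^{-2^{L}}$. By Lemma \ref{square},
$$
\widetilde F\geqslant F(\xi)-\gamma\|\xi\|_F^2,
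$$
and for each $\xi$ equality can be attained after enlarging $d$.

If the instance is infeasible, some $\xi\neq0$ has $F(\xi)=0$, so $\E$ takes a negative value. If it is feasible, then
$\widetilde F\geqslant(\varepsilon-\gamma)\|\xi\|_F^2>0$ for $\xi\neq0$. For $\xi=0$, Lemma \ref{square}(a) and (c) give
$\widetilde F>0$ unless all the $u_{i,h}$ vanish. So $\E$ is positive. Applying Theorem \ref{encode} and clearing
denominators proves (a) and (b).

It remains to reduce (\ref{sys}) to SDF. Separating real and imaginary parts turns (\ref{sys}) into a real LMI
(\ref{lmi}). Its strict form is solvable if and only if $x_0M_0+\sum_ix_iM_i\lge I$, $x_0\geqslant1$ is feasible.
\epf

The energy just constructed also settles the complexity of the norm problem in \cite{FNT}. Let ${\mathbb F}_2$ be the
free group on $x,y$. For $f$ in the group ring $\ZZ{\mathbb F}_2$, let $\|f\|_{\rm u}$ be the supremum of the operator
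norms of $\pi(f)$ over all unitary representations $\pi$. As an input, $f$ is given with binary coefficients and with
its words written out letter by letter.

\begin{corollary}\label{norm}
Deciding whether $\|f\|_{\rm u}\leqslant\lambda$, for $f\in\ZZ{\mathbb F}_2$ and a positive integer $\lambda$, is
SDF-complete.
\end{corollary}

\pf The reduction to SDF uses a standard truncation; compare \cite[Lemma 2.7]{FNT}. We have $\|f\|_{\rm u}>\lambda$ if
and only if
\begin{equation}
\|\pi(f)v\|^2\geqslant\lambda^2\|v\|^2+1
\label{big}
\end{equation}
for some $\pi$ and some vector $v$. Let $\Omega$ consist of the identity and the terminal segments of the reduced words
in $f$. The Gram matrix $S\lge0$ of the vectors $\pi(w)v$, $w\in\Omega$, satisfies $S_{sw,sw'}=S_{w,w'}$ whenever
$s\in\{x,y\}$ and all four indices lie in $\Omega$. Conversely, every such $S$ comes from a finite-dimensional $\pi$,
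because the two partial isometries defined by these equations extend to unitary matrices. Since (\ref{big}) is linear
in $S$, the condition $\|f\|_{\rm u}>\lambda$ is an instance of SDF, and Lemma \ref{ramana} handles its negation. We also
see that finite-dimensional representations determine the norm.

For hardness, take the energy $\E$ from the proof of Theorem \ref{hard}, written as in (\ref{energy}). Substitute
$\xi_i=(V_i+V_i')v$ for each column, with new unitary variables $V_i,V_i'$ and a unit vector $v$. Then $\E=v^{*}f_0v$,
where $f_0$ is a self-adjoint rational combination of polynomially many words in the unitary variables and their
inverses. Every complex vector of norm at most $2$ is a sum of two unit vectors, and $\E$ is homogeneous in $\xi$. So
$\E$ is nonnegative if and only if $f_0\lge0$ for all choices of the unitary matrices.

Replace the unitary variables by distinct words (\ref{words}) in $x,y$, and clear denominators, so that
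$f_0\in\ZZ{\mathbb F}_2$. Inducing representations as in Step 1 of Theorem \ref{encode}, we find that $\E$ is
nonnegative if and only if $\pi(f_0)\lge0$ for all finite-dimensional $\pi$. Let $\lambda$ be one more than the sum of
the absolute values of the coefficients of $f_0$. Then the last condition is equivalent to
$\|\lambda-f_0\|_{\rm u}\leqslant\lambda$. \epf

We have not tried to optimize the constant $130$ in Theorem \ref{degree}. It would be interesting to know whether the
least degree of a solvability criterion of type $(2,3)$ grows like $2^{\Theta(n)}$ or faster.

\end{document}
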